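# Moral Machine or Noisy Machine? Averaging the Preferences of Many Strategic Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to let a population steer an automated decision-maker is to collect a linear preference vector from each person and follow the direction of the average. Feffer, Heidari and Lipton (2023) showed that when two homogeneous groups report strategically, the majority dictates every pure equilibrium. We ask what happens when voters are numerous, differ from one another, and act alone. We keep the cosine payoffs of the two-group game. Each of $n$ voters privately and independently draws a unit preference vector from a fixed distribution with bounded density, in dimension $d\ge3$. For large $n$ we prove the following: (a) in every symmetric Bayes–Nash equilibrium, the expected report has length $O(n^{-1/3})$ and the outcome fluctuates by at least order $n^{-1/6}$; (b) if the population *leans* toward some direction, as any population contained in a hemisphere does, a symmetric pure equilibrium exists; (c) for leaning populations both orders are exact in every symmetric equilibrium, and the outcome approaches the stationary points of the geometric median objective, with explicit Gaussian fluctuations along subsequences; and (d) two sufficiently concentrated, non-antipodal groups still produce near-total majority rule. Truthful reports from a leaning population fluctuate by order $n^{-1/2}$. Up to constants, $n$ strategic voters are therefore only as precise as $n^{1/3}$ truthful ones.

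## 1 Introduction

Participatory machine learning asks the people affected by an automated system to help choose its objective. The Moral Machine (Awad et al., 2018) did this for autonomous vehicles, collecting judgments on driving dilemmas from millions of respondents. Noothigattu et al. (2018) turned such judgments into a policy by fitting a linear preference vector to each respondent and averaging. Much of the appeal of this design lies in its scale. With so many participants, the policy should hardly depend on who happened to take part.

Feffer, Heidari and Lipton (2023), henceforth FHL, studied the incentives that averaging creates. In their game a majority and a minority each report one unit vector, and only the direction of the weighted average matters. Pure equilibria can fail to exist, and those that exist give the majority exactly what it wants. FHL argue informally that their conclusions do not depend on collusion within groups, and they expect the problems to persist when group members differ.

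A feature of their equilibrium suggests that more is at stake. The minority reports a vector *orthogonal* to the outcome, spending its whole ballot on pulling sideways. The average stays away from zero only because the majority, which already has its ideal outcome, has ballot to spare. In a diverse population nobody has her ideal outcome. If everyone pulls sideways and the pulls cancel, what is left to determine the direction of the average?

We answer this question for independent private preferences with a bounded density in dimension $d\ge3$. Our results concern symmetric equilibria, pure or mixed, with many voters:

1. The expected report has length $O(n^{-1/3})$. With probability at least one half, the outcome misses any fixed vector by at least order $n^{-1/6}$ (Theorem 1).
2. For leaning populations (Definition 2), we find the exact constants and the limit law (Theorem 2). We also prove that a pure equilibrium exists, although payoffs are discontinuous (Theorem 3).
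3. If a leaning population admits a linear rule that sides with the majority on every dilemma, the outcome converges to that rule (Corollary 1). For two concentrated, non-antipodal groups, the minority's share of disputed cases is asymptotically at most a constant times the spread within groups (Corollary 2).

The bounds in item 1 also hold when voters maximize the fraction of dilemmas decided their way (Theorem 4).

Thus majority dominance survives heterogeneity, and a second defect appears that the two-group model cannot show. Strategic voting removes most of the statistical benefit of a large electorate.

## 2 Related Work

We build directly on FHL, from whom we take the mechanism, the payoffs and the measure of disagreement. We know of no earlier analysis of this game with private preferences, or of the fluctuations of its outcome.

**Average voting.** Renault and Trannoy (2005a,b) study averaging on an interval, including the Bayesian game with a large population. Li et al. (2026) study pure equilibria of mean and affine mechanisms. Voters in those models exaggerate, but the outcome is the average itself. The effect studied here comes from dividing by the length of the average, which is determined in equilibrium. Lalley and Weyl (2014) analyze another large Bayesian game, quadratic voting, in which the scale of the vote total is endogenous.

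**Unit pulls and medians.** Adding voters' normalized gradients is an established idea (Benjamin et al., 2013). Points at which these pulls cancel are the directional equilibria of Chung and Duggan (2018), and iterative local voting is designed to find such points (Garg et al., 2019). El-Mhamdi et al. (2021) analyze the geometric median through the same balance of unit forces. Our condition $V(e)=0$ below is the spherical form of this known condition. Our contribution is to derive it from one-shot equilibrium play and to determine the residual that fixes the outcome.

**Aggregating linear rules.** Baharav et al. (2026) show that the angular mean of true preference vectors is proportional. Wojtowicz et al. (2026) and Chen and Wang (2026) study strategyproof randomized mechanisms. These works replace averaging, whereas we describe its equilibria.

**Techniques.** Lemma 1 adapts the chain method of Erdős (1945) and Lubell (1966). We also use the concentration inequality of Esseen (1966).

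## 3 Our Problem Setup

Fix $d\ge3$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\sigma$ its uniform probability measure. Write $\hat s=s/|s|$, and $P_e=I-ee^\top$ for $e\in\mathbb S$. A *dilemma* is a pair of alternatives drawn independently from a spherically symmetric distribution. A preference vector selects the alternative with the larger dot product. By FHL's Proposition 1, vectors $\theta$ and $\theta'$ disagree on a fraction $\measuredangle(\theta,\theta')/\pi$ of dilemmas.

**Formulation as a Bayesian game.** Voters $1,\dots,n$ have independent private types $\theta_i\in\mathbb S$ with common law $\mu$. Throughout, $\mu$ has a bounded density $f$ with respect to $\sigma$. Voter $i$ reports $r_i\in\mathbb S$. The outcome is $\theta_C=\hat S$, where $S=\sum_i r_i$, and it is uniformly random if $S=0$. As in FHL, voter $i$ receives $\theta_i\cdot\theta_C$.

Suppose all voters independently follow the same strategy, which may be mixed. Let $(\theta,r)$ be one voter's type and report, let $m=\mathbb E r$, and let $X$ be the sum of the other $n-1$ reports. Reporting $x$ gives type $\theta$ the expected payoff $\theta\cdot F(x)$, where
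$$F(x)=\mathbb E\,\psi(X+x),\qquad \psi(s)=\hat s\ \text{ for } s\neq0,\qquad\psi(0)=0 .$$

**Definition 1.** The strategy is a *symmetric equilibrium* if, almost surely, $r$ maximizes $\theta\cdot F$ over $\mathbb S$. It is an *approximate equilibrium* if this holds up to an additive $n^{-2}$, possibly after $\psi$ is redefined on $\{|s|<1\}$ as another measurable map with $|\psi|\le1$.

Every symmetric equilibrium is an approximate equilibrium. We need the wider class in the existence proof.

Constants $c,C>0$ depend only on $d$ and $\mu$ and may change from line to line. All statements are for $n$ larger than such a constant, and $o(1)$ terms are uniform over strategies.

**Pulls.** The *pull* of type $\theta$ at $e\in\mathbb S$ is the unit tangent vector $v_e(\theta)=P_e\theta/|P_e\theta|$. Define
$$V(e)=\mathbb E\,v_e(\theta),\qquad \Sigma(e)=\mathbb E\,v_e(\theta)v_e(\theta)^\top,\qquad \kappa(e)=\mathbb E\cot\measuredangle(e,\theta).$$
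Since $f$ is bounded and $d\ge3$,
$$\mathbb P(|P_e\theta|\le s)\le Cs^2,\qquad \sup_e\mathbb E|P_e\theta|^{-3/2}\le C. \tag{1}$$
By uniform integrability, $V$, $\Sigma$ and $\kappa$ are continuous.

**Definition 2.** The population *leans toward* $w\in\mathbb S$ if $f(\theta)\ge f(-\theta)$ whenever $w\cdot\theta>0$, and $a:=\mathbb E[w\cdot\theta]>0$. Its set of *balance points* is
$$\mathcal M=\{e\in\mathbb S: V(e)=0,\ w\cdot e>0\}.$$

Populations supported in a hemisphere lean. So do von Mises–Fisher distributions and normalized Gaussians with nonzero mean. The field $-V$ is the gradient of $e\mapsto\mathbb E\measuredangle(e,\theta)$, so balance points are stationary points of the geometric median objective on the sphere.

For a leaning population, pairing $\theta$ with $-\theta$ shows that
$$\mathbb E[g(\theta)\,w\cdot\theta]\ge a\quad\text{for every even integrable } g\ge1. \tag{2}$$
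Take $g(\theta)=1/|P_e\theta|$ and use the identity $\theta/|P_e\theta|=v_e(\theta)+e\cot\measuredangle(e,\theta)$. This gives
$$V(e)=0\quad\Longrightarrow\quad\kappa(e)\,(w\cdot e)\ge a. \tag{3}$$
In particular, $\kappa\ge a$ on $\mathcal M$.

## 4 Findings

**Why the exponent is one sixth.** We start with an informal guide. Suppose the other reports sum to $te$ plus noise of size $\sqrt n$, and consider a voter at angle $\rho$ from $e$. A unit of ballot spent sideways earns her about $\sin\rho/t$. A unit spent along $e$ only damps the noise, and earns about $n\cos\rho/t^3$. She therefore spends about $(n/t^2)\cot\rho$ along $e$. Adding over voters gives $t^3\approx n^2\kappa(e)$, and so the angular noise $\sqrt n/t$ has order $n^{-1/6}$.

This calculation assumes that the sum stays far from the origin, where one voter could swing the outcome. We make no such assumption. The first three lemmas control what can happen near the origin.

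### 4.1 Collapse of the Average Report

The following quantities measure the first-order and second-order effects of one ballot:
$$L=\mathbb E\big[|X|^{-1};\,|X|\ge2\big],\qquad \eta=\mathbb E(1+|X|)^{-2}.$$
Our first lemma says that the first always dominates.

**Lemma 1.** *For every symmetric strategy, $L\ge\frac12\mathbb E(1+|X|)^{-1}$ and $\eta\le CL/\log n$.*

(See Appendix B for the proof.)

It follows that a voter's problem is nearly linear. Define
$$B=L^{-1}\,\mathbb E\big[(I-\hat X\hat X^\top)/|X|;\ |X|\ge2\big].$$
Then $0\preceq B\preceq I$ and $\operatorname{tr}B=d-1$, so all eigenvalues but the smallest are at least $1/2$. Let $\epsilon$ be the smallest eigenvalue, let $e_0$ be a unit eigenvector for it, and put $H=e_0^\perp$.

**Lemma 2.** *In every approximate equilibrium,*
$$\mathbb E\,\big|r-B\theta/|B\theta|\big|\le C\sqrt{\eta/L},$$
*and $\operatorname{Var}(u\cdot r)\ge c$ for every unit vector $u\in H$.*

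Next, a lean in the population keeps the sum well outside the range of its own noise.

**Lemma 3.** *If the population leans, every approximate equilibrium has $|m|\ge n^{-9/20}$.*

(Lemmas 2 and 3 are proved in Appendix C.)

In that range the informal calculation becomes a proof.

**Lemma 4.** *Consider an approximate equilibrium with $|m|\ge n^{-9/20}$. Put $e=\hat m$ and $\xi=(n|m|^2)^{-1}+n^{-1/2}$. Then*
$$\mathbb E|r-v_e(\theta)|\le C\xi,\qquad |V(e)|\le C\xi,$$
$$\operatorname{Cov}(r)=\Sigma(e)+o(1),\qquad n|m|^3=\kappa(e)+o(1).$$

(See Appendix D for the proof.)

Our first theorem requires no lean.

**Theorem 1.** *Let $d\ge3$, let $\mu$ have bounded density, and let $n$ be large. Every symmetric equilibrium satisfies $|m|\le Cn^{-1/3}$. Moreover, for every fixed $u\in\mathbb S$,*
$$\mathbb P\big(\measuredangle(\theta_C,u)\ge cn^{-1/6}\big)\ge\tfrac12 .$$

*Proof.* Either $|m|<n^{-9/20}$, or Lemma 4 applies. Since $\kappa$ is bounded, $|m|\le Cn^{-1/3}$ in both cases. Hence $\mathbb E|S|\le n|m|+\sqrt n\le Cn^{2/3}$. By Markov's inequality, $|S|\le C_1n^{2/3}$ with probability at least $3/4$, for a suitable constant $C_1$.

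Because $d\ge3$, there is a unit vector $u'\in H\cap u^\perp$, and Lemma 2 gives $\operatorname{Var}(u'\cdot r)\ge c$. By the small-ball bound (5) of Appendix A, $|u'\cdot S|\ge c_1\sqrt n$ with probability at least $3/4$, for a suitable $c_1>0$. When both events occur,
$$\sin\measuredangle(\theta_C,u)\ge|u'\cdot S|/|S|\ge (c_1/C_1)\,n^{-1/6}.\qquad\blacksquare$$

Now run the mechanism twice, on independent samples from the same population. By Theorem 1, with probability at least one half the two policies disagree on at least order $n^{-1/6}$ of all dilemmas.

### 4.2 Form and Existence of Equilibrium

**Theorem 2.** *Let $d\ge3$, and let $\mu$ have bounded density and lean toward $w$. Take any sequence of symmetric equilibria with $n\to\infty$. Write $m_n$ for the expected report and $e_n=\hat m_n$. Then:*

1. *Every limit point of $(e_n)$ lies in $\mathcal M$, and $\operatorname{dist}(\theta_C,\mathcal M)\to0$ in probability.*
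2. *Voters asymptotically report their pulls: $\mathbb E|r-v_{e_n}(\theta)|=O(n^{-1/3})$.*
3. *Along any subsequence with $e_n\to e$,*
$$n^{1/3}|m_n|\to\kappa(e)^{1/3},\qquad n^{1/6}(\theta_C-e_n)\ \Rightarrow\ \mathcal N\big(0,\ \kappa(e)^{-2/3}\,\Sigma(e)\big).$$
4. *If also $|V(e')|\ge c|e'-e|$ for all $e'$ near $e$, the same limit law holds for $n^{1/6}(\theta_C-e)$.*

*Proof.* By Lemma 3, Lemma 4 applies with $\xi=O(n^{-1/10})$. Any limit point $e$ therefore has $V(e)=0$ and $\kappa(e)\ge0$. By (3), $e\in\mathcal M$ and $\kappa(e)\ge a$. Consequently
$$\liminf_n\, n|m_n|^3\ge a. \tag{4}$$
This step used only Lemmas 3 and 4, so (4) also holds for approximate equilibria. It improves the bound on $\xi$ to $O(n^{-1/3})$. Lemma 4 now gives item 2 and the first limit in item 3.

Put $z=(S-nm_n)/(n|m_n|)$. The reports are bounded and $\operatorname{Cov}(r)\to\Sigma(e)$ along the subsequence. The Lindeberg central limit theorem gives
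$$n^{1/6}z=\frac{(S-nm_n)/\sqrt n}{n^{1/3}|m_n|}\ \Rightarrow\ \mathcal N\big(0,\kappa(e)^{-2/3}\Sigma(e)\big).$$
We have $\theta_C=\psi(e_n+z)=e_n+P_{e_n}z+O(|z|^2)$ and $P_e\Sigma(e)P_e=\Sigma(e)$. This proves item 3. Every subsequence has a further subsequence on which $e_n$ converges, so item 1 follows too.

Under the hypothesis of item 4, $|e_n-e|\le C|V(e_n)|=O(n^{-1/3})$, which is $o(n^{-1/6})$. $\blacksquare$

Since $\operatorname{tr}\Sigma(e)=1$, the limit has root mean square $\kappa(e)^{-1/3}$. In contrast, truthful reports have a fixed nonzero mean, so their outcome fluctuates by order $n^{-1/2}$.

The payoff is discontinuous at $S=0$ and is not concave in the report, so the existence of an equilibrium needs its own argument.

**Theorem 3.** *Let $d\ge3$, and let $\mu$ have bounded density and lean. For all large $n$, the game has a symmetric equilibrium in pure strategies.*

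The proof, in Appendix E, finds an equilibrium of a modified game. It then uses (4) to show that the modification is inactive there.

### 4.3 The Majority Still Prevails

Call $b\in\mathbb S$ a *majority vector* if $\mathbb P(z\cdot\theta>0)>1/2$ whenever $z\cdot b>0$. Such a vector decides every dilemma on which it is not indifferent as a referendum would.

**Corollary 1.** *In the setting of Theorem 2, if a majority vector $b$ exists, then $\theta_C\to b$ in probability. In particular, let $\theta=\hat Y$ with $Y\sim\mathcal N(b_0,\Lambda)$, where $b_0\ne0$ and $\Lambda\succ0$. Then $b=\hat b_0$, and along every sequence of symmetric equilibria*
$$n^{1/6}(\theta_C-b)\Rightarrow\mathcal N\big(0,\kappa(b)^{-2/3}\Sigma(b)\big).$$

Finally, we return to FHL's two groups and let their members differ.

**Corollary 2.** *Let $d\ge3$, and let $\mu=(1-\alpha)\mu_A+\alpha\mu_D$ have bounded density, with $\alpha<1/2$. Suppose $\mu_A$ and $\mu_D$ are supported within angle $s$ of $\theta_A^*$ and $\theta_D^*$, respectively. Put $\varphi=\measuredangle(\theta_A^*,\theta_D^*)>0$, and suppose that*
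$$\sin\gamma=\frac{1-\alpha}{\sqrt{1-2\alpha}}\,\sin s\qquad\text{for some }\gamma\text{ with } 0<s\le\gamma<\frac{\pi-\varphi}2 .$$
*Then a symmetric pure equilibrium exists for large $n$. Along every sequence of symmetric equilibria, $\theta_D^*$ prevails in at most a fraction $\gamma/\varphi+o_{\mathbb P}(1)$ of the dilemmas on which it disagrees with $\theta_A^*$.*

(Both corollaries are proved in Appendix F.)

For small $s$, Corollary 2 covers any $\varphi\in(0,\pi)$. This includes the angles $\pi-\sin^{-1}\frac{\alpha}{1-\alpha}<\varphi<\pi$, at which FHL's two-player game has no pure equilibrium. Theorem 2 applies for every fixed $s>0$, so arbitrarily small variation within groups eventually collapses the average.

## 5 Discussion

Our findings separate two failures of averaging. The limiting outcome favors the majority, and the realized outcome approaches that limit slowly. We now examine the role of the payoff and describe the scope of the results.

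**The noise is not an artifact of cosine payoffs.** FHL motivate the cosine by the fraction of dilemmas decided in a voter's favor. The two payoffs rank sure outcomes identically, but they rank lotteries differently. Our lower bound holds for both.

**Theorem 4.** *Let $d\ge3$ and let $\mu$ have bounded density. Suppose voters maximize the expectation of $1-\measuredangle(\theta_i,\theta_C)/\pi$. For large $n$, both conclusions of Theorem 1 hold in every symmetric equilibrium of this game.*

(See Appendix G for the proof.)

**Scope.** We prove existence and matching upper bounds only for cosine payoffs and leaning populations. In the other cases, Theorems 1 and 4 constrain whatever symmetric equilibria exist. We do not treat asymmetric equilibria, correlated types, or electorates in which some voters are truthful. We also exclude $d=2$, where the integral defining $\kappa$ need not converge absolutely. All results fix the population and let $n$ grow.

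**Conclusion.** The direction of an average is reliable only if the average is not too short. In the equilibria of Theorem 2, a voter bears the full cost of lengthening it and shares the benefit with everyone, so she spends almost her whole ballot on steering. A designer who relies on the size of the electorate should therefore check the length of the average report before normalizing it.

## Appendix A: Probabilistic Tools

Put $Z=X-(n-1)m$. This is a sum of bounded, independent, centered vectors, so $\mathbb E|Z|^2\le n-1$ and $\mathbb E|Z|^4\le Cn^2$. Hoeffding's inequality, applied to each coordinate, gives $\mathbb P(|Z|>s)\le2d\,e^{-s^2/(2dn)}$.

Esseen's inequality (see Tao and Vu, 2006, Chapter 7) states that every random vector $Y\in\mathbb R^k$ satisfies
$$\sup_z\mathbb P(|Y-z|\le s)\le C_k\,s^k\int_{|\omega|\le1/s}|\mathbb Ee^{i\omega\cdot Y}|\,d\omega .$$
Let $r'$ be an independent copy of $r$. For $|\omega|\le1$,
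$$|\mathbb Ee^{i\omega\cdot r}|^2=\mathbb E\cos(\omega\cdot(r-r'))\le1-\tfrac12\operatorname{Var}(\omega\cdot r),$$
because $\cos x\le1-x^2/4$ on $[-2,2]$.

Suppose that $\operatorname{Var}(u\cdot r)\ge c$ for all unit vectors $u$ in a $k$-dimensional subspace, and let $\Pi$ be the orthogonal projection onto it. The characteristic function of $\Pi X$ is then at most $e^{-cn|\omega|^2}$ in modulus for $|\omega|\le1$. Hence
$$\sup_z\mathbb P(|\Pi X-z|\le s)\le C(s/\sqrt n)^k\qquad(s\ge1). \tag{5}$$
Conditioning on the last report gives the same bound for $S$.

## Appendix B: Full Proof of Lemma 1

Let $L_0=\mathbb E(1+|X|)^{-1}$, so that $L_0\ge1/n$. It suffices to prove $\eta\le CL_0/\log n$, since then
$$L\ge L_0-\mathbb P(|X|<2)\ge L_0-9\eta\ge L_0/2 .$$

If $|m|\ge1/2$, then $|X|\ge n/8$ except with exponentially small probability. Thus $\eta\le C/n^2$, which is enough.

Suppose $|m|<1/2$. Then $\operatorname{tr}\operatorname{Cov}(r)\ge3/4$, so some unit vector $u$ has $\operatorname{Var}(u\cdot r)\ge3/(4d)$. As reports are bounded, there is $c_0=c_0(d)>0$ with $\mathbb P(|u\cdot(r-r')|\ge c_0)\ge c_0$.

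Generate each summand of $X$ by drawing two independent reports and choosing one with a fair coin. Call an index *active* if its two reports differ by at least $c_0$ in direction $u$. Except with probability $e^{-cn}$, the number $\ell$ of active indices is at least $c_0(n-1)/2$.

The coins of the active indices can be generated as follows. Order these indices uniformly at random, and draw an independent $K\sim\mathrm{Bin}(\ell,1/2)$. Give the first $K$ indices their higher report in direction $u$, and the others their lower report. Condition on everything except $K$. Then $X=T_K$ for a fixed path $T_0,\dots,T_\ell$ with
$$|T_{k+1}-T_k|\le2,\qquad u\cdot(T_{k+1}-T_k)\ge c_0 .$$

Let $k_0$ minimize $|T_k|$, and put $h=|T_{k_0}|$. Then
$$\max\{h,\ c_0|k-k_0|-h\}\le|T_k|\le h+2|k-k_0| .$$
So $a_k:=(1+|T_k|)^{-1}$ is within constant factors of $(1+h+|k-k_0|)^{-1}$. Write $p_k=\mathbb P(K=k)$. In the sum $\sum_kp_ka_k^2$, the terms with $|k-k_0|>\log n$ total at most $(C/\log n)\sum_kp_ka_k$. For the remaining terms there are two cases.

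1. If $|k_0-\ell/2|>n^{2/3}$, they total at most $\mathbb P(|K-\ell/2|\ge n^{2/3}/2)\le2e^{-n^{1/3}/2}$.
2. Otherwise, $p_{k+1}/p_k=(\ell-k)/(k+1)=1+O(n^{-1/3})$ for $|k-k_0|\le n^{1/4}$. Throughout that range, $p_k=(1+o(1))p_{k_0}$. The remaining terms therefore total at most $Cp_{k_0}/(1+h)$, whereas
$$\sum_kp_ka_k\ge c\,p_{k_0}\sum_{0\le j\le n^{1/4}}\frac1{(1+h)(1+j)}\ge\frac{c\,p_{k_0}\log n}{1+h}.$$

Averaging over the conditioning gives $\eta\le CL_0/\log n+Ce^{-cn^{1/3}}$. The last term is absorbed because $L_0\ge1/n$. $\blacksquare$

## Appendix C: Full Proofs of Lemmas 2 and 3

Let $J(s)=(I-\hat s\hat s^\top)/|s|$ be the Jacobian of $s\mapsto\hat s$.

### C.1 Proof of Lemma 2

For $|s|\ge2$ and $|x|\le1$, Taylor's theorem gives $|\psi(s+x)-\psi(s)-J(s)x|\le C|s|^{-2}$. For $|s|<2$, we use $|\psi|\le1$. Together these yield
$$|F(x)-F(0)-LBx|\le C\eta\qquad(|x|\le1).$$
Put $y=B\theta/|B\theta|$. Comparing the reports $r$ and $y$, and using $\eta\ge n^{-2}$, we get
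$$\tfrac12L|B\theta|\,|r-y|^2=L\,B\theta\cdot(y-r)\le C\eta .$$
Since $|B\theta|\ge\frac12|P_{e_0}\theta|$, the first claim follows from (1).

By Lemma 1, $\mathbb E|r-y|=o(1)$. It remains to bound $\operatorname{Var}(u\cdot y)$ from below. Consider the compact set of pairs $(B,u)$ with $B$ symmetric, $0\preceq B\preceq I$, $\operatorname{tr}B=d-1$, $|u|=1$ and $|Bu|\ge1/2$. The variance is continuous on this set by dominated convergence, so it suffices to show that it never vanishes.

If it vanished, $u\cdot y$ would equal some constant $\lambda$ on a set of positive $\sigma$-measure. The quadratic form $(Bu\cdot\theta)^2-\lambda^2|B\theta|^2$ would then be identically zero. For $\lambda=0$ this forces $Bu=0$. For $\lambda\ne0$ it forces $\operatorname{rank}B\le1$, whereas $\operatorname{rank}B\ge d-1\ge2$. Both cases are impossible. $\blacksquare$

### C.2 Proof of Lemma 3

Suppose $|m|<n^{-9/20}$. Then $\mathbb E|X|\le2n^{11/20}$. Lemma 1 and Jensen's inequality give $L\ge cn^{-11/20}$.

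By Lemma 2, we may apply (5) to a two-dimensional subspace of $H$. Thus $\mathbb P(|X|\le s)\le Cs^2/n$ for $s\ge1$. Integrating this bound gives
$$L\le Cn^{-1/2},\qquad\eta\le C(\log n)/n .$$
With $y=B\theta/|B\theta|$, Lemma 2 now yields
$$\mathbb E|r-y|\le Cn^{-9/40}\sqrt{\log n}.$$

By (5) and Markov's inequality, with probability at least $1/2$ we have both $|P_{e_0}X|\ge c\sqrt n$ and $|X|\le Cn^{11/20}$. Therefore
$$\epsilon=L^{-1}\,\mathbb E\big[|P_{e_0}X|^2/|X|^3;\ |X|\ge2\big]\ge c\,n^{1/2}\cdot n\cdot n^{-33/20}=c\,n^{-3/20}.$$
In particular, $B$ is invertible. Applying (2) with $g(\theta)=1/|B\theta|$ gives
$$a\le\mathbb E\big[w\cdot\theta/|B\theta|\big]=B^{-1}w\cdot\mathbb Ey\le|\mathbb Ey|/\epsilon .$$
Hence $|m|\ge a\epsilon-\mathbb E|r-y|\ge cn^{-3/20}$, which contradicts the supposition. $\blacksquare$

## Appendix D: Full Proof of Lemma 4

Write $P=P_e$, $v=v_e(\theta)$, $t=(n-1)|m|$, $\delta=\sqrt{n-1}/t$ and $z=Z/t$. Then $X=t(e+z)$ and $\delta^2\le2n^{-1/10}$. Moreover,
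$$\mathbb Ez=0,\qquad\operatorname{Cov}(z)=\delta^2\operatorname{Cov}(r),\qquad\mathbb E|z|^3\le C\delta^3 .$$
The event $G=\{|z|\le1/2\}$ satisfies $\mathbb P(G^c)\le Ce^{-cn^{1/10}}$.

**The mean Jacobian.** Let $W=\mathbb E[J(e+z);G]$, and let $Q(z)$ be the second-order Taylor polynomial of $J(e+z)$ at $z=0$. The bound $\|J(e+z)\mathbf 1_G-Q(z)\|\le C|z|^3$ holds for all $z$. Since $J(e)=P$ and $\mathbb Ez=0$,
$$W=P+O(\delta^2).$$
Write $z=z_1e+z'$ with $z'\perp e$. A direct computation gives
$$J(e+z)e=\frac{|z'|^2e-(1+z_1)z'}{|e+z|^3}=|z'|^2e-z'+2z_1z'+O(|z|^3).$$
Therefore
$$We=\mathbb E|z'|^2\,e+2\,\mathbb E[z_1z']+O(\delta^3). \tag{6}$$
The matrix $W$ is symmetric, and all but one of its eigenvalues exceed $1/2$. So $|W\theta|\ge\frac12|P_{e'}\theta|$ for some unit vector $e'$, and (1) gives $\mathbb E|W\theta|^{-3/2}\le C$.

**Best responses.** The function $F_0(x)=\mathbb E[\psi(X+x);G]$ is smooth on the unit ball, and its Jacobian there is $W/t+O(t^{-2})$. Also $|F-F_0|\le n^{-2}$. Put $y=W\theta/|W\theta|$. Comparing the reports $r$ and $y$ gives
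$$\frac{|W\theta|}{2t}|r-y|^2\le\frac{C|r-y|}{t^2}+\frac3{n^2}.$$
As $\sqrt n\le t\le n$ and $|W\theta|\le C$, this implies $|r-y|\le Cn^{-1/2}/|W\theta|$. Hence $\mathbb E|r-y|\le Cn^{-1/2}$.

Next, $|y-v|\le2|(W-P)\theta|/|P\theta|$, so $\mathbb E|y-v|\le C\delta^2$. Together these bounds give $\mathbb E|r-v|\le C\xi=o(1)$.

Since $Pm=0$ and $V(e)\perp e$, it follows that $|V(e)|\le C\xi$. Since $e\cdot v=0$, it also follows that $|m|=o(1)$. Thus $\operatorname{Cov}(r)=\Sigma(e)+o(1)$.

**The component along $e$.** We have $\Sigma(e)e=0$ and $\operatorname{tr}\Sigma(e)=1$, so (6) becomes $We=\delta^2(e+o(1))$. Let $g=\max\{|W\theta|^{-1},|P\theta|^{-1}\}$. Then
$$\big||W\theta|^{-1}-|P\theta|^{-1}\big|\le\min\{g,\ C\delta^2g^2\}\le C\delta g^{3/2},$$
and the right side has expectation $O(\delta)$. Consequently
$$|m|=\mathbb E[e\cdot r]=\mathbb E\frac{We\cdot\theta}{|W\theta|}+O(n^{-1/2})=\delta^2\big(\kappa(e)+o(1)\big)+O(n^{-1/2}).$$
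Finally, $n^{-1/2}=o(|m|)$, $\delta^2=1/((n-1)|m|^2)$, and $\kappa$ is bounded. Rearranging gives $n|m|^3=\kappa(e)+o(1)$. $\blacksquare$

## Appendix E: Full Proof of Theorem 3

**A modified game.** Choose a smooth convex radial function $\phi$ on $\mathbb R^d$ with $\phi(s)=|s|$ for $|s|\ge1$. Put $\psi_1=\nabla\phi$ and $\zeta=\psi-\psi_1$. Then $|\psi_1|\le1$, $D\psi_1\succeq0$, and the first two derivatives of $\psi_1$ are bounded. The function $\zeta$ is supported in the unit ball. Its second derivatives are $O(|s|^{-2})$, so $\zeta$ lies in the Sobolev space $W^{2,1}(\mathbb R^d)$, because $d\ge3$.

Let $\mathcal K$ be the set of probability measures $\nu\le n^{6d}\sigma$ on $\mathbb S$. It is convex and weakly compact. For $\nu\in\mathcal K$, let $X$ be a sum of $n-1$ independent draws from $\nu$, and let $m$ be the mean of $\nu$. Define
$$\lambda(\nu)=\min_{|x|\le1}\lambda_{\min}\big(\mathbb E\,D\psi_1(X+x)\big)\ge0 .$$
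Let $\chi(\nu)\in[0,1]$ be a continuous function of $|m|$ that equals $0$ for $|m|\le n^{-2/5}$ and $1$ for $|m|\ge2n^{-2/5}$. Set
$$F_\nu(x)=\mathbb E\psi_1(X+x)+\chi(\nu)\,\mathbb E\zeta(X+x)+\big(n^{-3}-\lambda(\nu)\big)_+\,x .$$

**Regularity.** The Fourier transform of $\sigma$ is $O((1+|\omega|)^{-(d-1)/2})$. Its fourth power is integrable, so $\sigma^{*4}$ has a bounded density. Hence $X$ has a density, which on the ball of radius $3$ is at most $Cn^{24d}\,\mathbb P(|X'|\le7)$. Here $X'$ is a sum of $n-5$ draws from $\nu$.

When $\chi(\nu)>0$, Hoeffding's inequality bounds this probability by $Ce^{-cn^{1/5}}$. On $\{|x|<2\}$, the function $\mathbb E\zeta(X+x)$ is then the convolution of a fixed $W^{2,1}$ function with a function bounded by $Cn^{24d}e^{-cn^{1/5}}$. It is therefore $C^2$, with first and second derivatives bounded by $n^{-4}$.

It follows that for every $\nu\in\mathcal K$, the map $F_\nu$ is $C^2$ on the closed unit ball. Its Jacobian is symmetric, and
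$$\tfrac12n^{-3}I\preceq DF_\nu\preceq CI,\qquad\|D^2F_\nu\|\le C. \tag{7}$$

**Best responses preserve $\mathcal K$.** The support function of the compact set $F_\nu(\mathbb S)$ is differentiable almost everywhere, and $F_\nu$ is injective by (7). So for almost every $\theta$, the function $\theta\cdot F_\nu$ has a unique maximizer $b_\nu(\theta)$ on $\mathbb S$. The map $b_\nu$ is continuous on the set where the maximizer is unique. Let $T\nu$ be the law of $b_\nu(\theta)$.

By the Lagrange condition, $b_\nu(\theta)=x$ implies $\theta=\pm\Gamma(x)$, where
$$\Gamma(x)=\frac{DF_\nu(x)^{-1}x}{|DF_\nu(x)^{-1}x|}.$$
By (7), $\Gamma$ is $Cn^6$-Lipschitz on $\mathbb S$. Hence, for Borel sets $E\subseteq\mathbb S$,
$$T\nu(E)\le2\|f\|_\infty(Cn^6)^{d-1}\sigma(E)\le n^{6d}\sigma(E).$$
Thus $T$ maps $\mathcal K$ into itself.

**Continuity.** Let $\nu_k\to\nu$ in $\mathcal K$. Then $\chi(\nu_k)\to\chi(\nu)$. Also $\lambda(\nu_k)\to\lambda(\nu)$, because $D\psi_1$ is bounded and Lipschitz. The function $\zeta$ is bounded and continuous away from $0$, and $X$ has a density. Hence $F_{\nu_k}\to F_\nu$ pointwise, and uniformly by (7). Maximizers therefore converge wherever the limiting maximizer is unique, so $T\nu_k\to T\nu$. By the Schauder–Tychonoff theorem, $T$ has a fixed point $\nu$.

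**The modification is inactive.** The strategy $b_\nu$ has report distribution $\nu$. It is an approximate equilibrium, with $\psi$ replaced by $(1-\chi)\psi_1+\chi\psi$, since the last term of $F_\nu$ changes each payoff by at most $n^{-3}$. By (4), $|m|\ge cn^{-1/3}$ for large $n$. Thus $\chi(\nu)=1$.

For a unit vector $u$, choose a unit vector $u'\in H\cap u^\perp$. When $1\le|s|\le n$, we have $u^\top D\psi_1(s)u=|P_us|^2/|s|^3\ge n^{-3}(u'\cdot s)^2$. Lemma 2 then gives, for $|x|\le1$,
$$u^\top\mathbb E\,D\psi_1(X+x)\,u\ge n^{-3}\big(\mathbb E(u'\cdot(X+x))^2-1\big)\ge n^{-3}\big(c(n-1)-1\big).$$
So $\lambda(\nu)\ge n^{-3}$. Therefore $F_\nu(x)=\mathbb E\psi(X+x)$, and $b_\nu$ is a pure equilibrium of the original game. $\blacksquare$

## Appendix F: Proofs of the Corollaries

### F.1 Proof of Corollary 1

Let $\beta(z)=\mathbb E\operatorname{sign}(z\cdot\theta)$. This function is odd and continuous on $\mathbb S$, so it has the sign of $z\cdot b$ and vanishes on $b^\perp$. By rotational symmetry,
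$$v_e(\theta)=c_d\int_{\mathbb S\cap e^\perp}z\operatorname{sign}(z\cdot\theta)\,dz$$
for a constant $c_d>0$. Hence
$$V(e)=c_d\int_{\mathbb S\cap e^\perp}z\,\beta(z)\,dz .$$
It follows that $V(\pm b)=0$, and that $b\cdot V(e)>0$ for $e\ne\pm b$. Leaning gives $\beta(w)>0$, so $w\cdot b>0$. Thus $\mathcal M=\{b\}$, and Theorem 2 gives the convergence.

In the Gaussian case, the density of $\hat Y$ is bounded. The densities of $Y$ at $s$ and at $-s$ have ratio $\exp(2s^\top\Lambda^{-1}b_0)$, so the population leans toward the direction of $\Lambda^{-1}b_0$. Moreover,
$$\beta(z)=2\Phi\big(z\cdot b_0/\sqrt{z^\top\Lambda z}\big)-1,$$
where $\Phi$ is the standard normal distribution function. So $b=\hat b_0$ is a majority vector, and $(z\cdot b)\beta(z)\ge c(z\cdot b)^2$ on $\mathbb S$. This gives
$$|P_eb|\,|V(e)|\ge b\cdot V(e)\ge c|P_eb|^2 ,$$
which verifies the hypothesis of item 4 of Theorem 2. $\blacksquare$

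### F.2 Proof of Corollary 2

Let $w$ bisect $\theta_A^*$ and $\theta_D^*$. Since $s+\varphi/2<\pi/2$, the population lies in the open hemisphere around $w$. It therefore leans, and Theorem 3 gives existence.

Let $e\in\mathcal M$ and $\rho=\measuredangle(e,\theta_A^*)$. We claim that $\sin\rho\le\sin\gamma$. This is clear if $\sin\rho\le\sin s$. Otherwise, define $\omega<\pi/2$ by $\sin\omega=\sin s/\sin\rho$. By the spherical law of sines and the connectedness of the majority's cap, every majority type's pull at $e$ is within angle $\omega$ of $v_e(\theta_A^*)$. Hence
$$0=V(e)\cdot v_e(\theta_A^*)\ge(1-\alpha)\cos\omega-\alpha .$$
This gives $\sin\omega\ge\sqrt{1-2\alpha}/(1-\alpha)$, which proves the claim.

If $\rho\ge\pi-\gamma$, then $\measuredangle(e,w)\ge\pi-\gamma-\varphi/2>\pi/2$, contrary to $e\in\mathcal M$. So $\rho\le\gamma$. Finally, $\theta_D^*$ wins a dispute only if $\theta_C$ disagrees with $\theta_A^*$. Its share of the disputes is therefore at most $\measuredangle(\theta_C,\theta_A^*)/\varphi$, and item 1 of Theorem 2 completes the proof. $\blacksquare$

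## Appendix G: Full Proof of Theorem 4

Type $\theta$ maximizes $\mathbb EU(X+x)$, where $U(s)=-\measuredangle(\theta,s)$ and $U(0)=-\pi/2$. Away from the line $\mathbb R\theta$,
$$\nabla U(s)=\frac{v_{\hat s}(\theta)}{|s|},\qquad\|\nabla^2U(s)\|\le\frac{C}{|s|\operatorname{dist}(s,\mathbb R\theta)}. \tag{8}$$

**The average collapses.** We may assume $|m|\ge n^{-1/3}$. Define $e$, $t$, $\delta$ and $v$ as in Appendix D, and put $q=|P_e\theta|$. Fix a type with $q\ge K\delta$, where $K$ is a large constant. The event $G_\theta=\{|Z|\le tq/4\}$ has $\mathbb P(G_\theta^c)\le C(\delta/q)^4$. On the ball of radius $tq/2$ around $te$, (8) gives $\|\nabla^2U\|\le C/(t^2q)$. On $G_\theta$, this ball contains $X+x$ for all $|x|\le1$.

Let $g=\mathbb E[\nabla U(X);G_\theta]$ and $y=\hat g$. Then $|tg-v|\le C\delta/q\le1/2$ for $K$ large. Since $X\cdot\nabla U(X)=0$,
$$t\,e\cdot g=-\mathbb E[Z\cdot\nabla U(X);G_\theta]=-\mathbb E[Z;G_\theta]\cdot v/t+O(\delta^2/q).$$
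Also $|\mathbb E[Z;G_\theta]|=|\mathbb E[Z;G_\theta^c]|\le4\,\mathbb E|Z|^2/(tq)$. Hence $|e\cdot y|\le C\delta^2/q$.

Now compare the reports $r$ and $y$. On $G_\theta$ we use the Hessian bound. On $G_\theta^c\cap\{|Z|\le t/2\}$, the map $x\mapsto U(X+x)$ is $C/t$-Lipschitz on the unit ball. The remaining event has probability at most $Ce^{-cn^{1/3}}$. We obtain
$$\frac{|r-y|^2}{4t}\le C|r-y|\Big(\frac1{t^2q}+\frac{(\delta/q)^4}{t}\Big)+n^{-3}.$$
Therefore $|r-y|\le C/(tq)+C(\delta/q)^4+2/n$.

By (1), both $\mathbb P(q<K\delta)$ and $\mathbb E[(\delta/q)^4;q\ge K\delta]$ are $O(\delta^2)$. Also $1/n\le1/t\le\delta^2$. Averaging over types gives $|m|=\mathbb E[e\cdot r]\le C\delta^2$, which is equivalent to $|m|\le Cn^{-1/3}$.

**Reports do not concentrate on a line.** We claim that $\mathbb E|P_ur|^2\ge c$ for every $u\in\mathbb S$. For $|s|\ge2$ and $|x|\le1$,
$$|U(s+x)-U(s)-x\cdot\nabla U(s)|\le\frac{C}{|s|^2\,|P_{\hat s}\theta|}.$$
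This follows from (8) if $\operatorname{dist}(s,\mathbb R\theta)\ge2$, and from the Lipschitz bound $C/|s|$ otherwise.

Let $\tau$ be the law of $\hat X$ under the weight $L^{-1}|X|^{-1}\mathbf 1_{|X|\ge2}$, and put $g_\tau(\theta)=\int v_s(\theta)\,\tau(ds)$. Compare $r$ with a unit vector in the direction of $g_\tau(\theta)$ and average over types. By (1) and Lemma 1,
$$\mathbb E\big[|g_\tau(\theta)|-g_\tau(\theta)\cdot r\big]\le C\eta/L=o(1).$$

Suppose the claim fails along a sequence of equilibria with $n\to\infty$ and unit vectors $u_n$. Pass to a subsequence on which $u_n\to u$ and $\tau_n\to\tau$ weakly. Then $g_{\tau_n}(\theta)\to g_\tau(\theta)$, unless $\theta$ or $-\theta$ is an atom of $\tau$. Since $g_{\tau_n}\cdot r\le|g_{\tau_n}\cdot u_n|+|P_{u_n}r|$, the limit $g_\tau(\theta)$ is parallel to $u$ for $\mu$-almost every $\theta$.

Moreover, $\theta\cdot g_\tau(\theta)=\int|P_s\theta|\,\tau(ds)>0$ almost everywhere. After changing the sign of $u$ if necessary, there is thus a set $E$ of positive measure on which $u\cdot\theta>0$ and $g_\tau(\theta)=\lambda(\theta)u$.

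For $\theta,\theta'\in E$, we have $\theta'\cdot v_s(\theta)\le\theta'\cdot v_s(\theta')$, with equality only if $v_s(\theta)=v_s(\theta')$. Integrating over $s$ gives $\lambda(\theta)\le\lambda(\theta')$, and by symmetry equality holds. So $v_s(\theta)=v_s(\theta')$ for $\tau$-almost every $s$. By Fubini's theorem, some $v_s$ is constant almost everywhere on $E$. But its level sets are halves of great circles, which are null because $d\ge3$. This contradiction proves the claim.

**The noise bound.** Fix $u\in\mathbb S$. Since $|m|=o(1)$, the claim provides a unit vector $u'\perp u$ with $\operatorname{Var}(u'\cdot r)\ge c$. We also have $\mathbb E|S|\le Cn^{2/3}$. The proof of Theorem 1 used only these two facts to bound $\measuredangle(\theta_C,u)$, so the same bound follows. $\blacksquare$
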